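# Wide ReLU Networks Can Interpolate with the Wrong Kernel: A Cascade of Regimes at Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network with small initialization scale $\sigma$ is expected to learn the minimum norm interpolant of its neural tangent kernel (NTK). We determine for which power-law widths in the lazy range this is true. We consider $L\ge2$ hidden layers, Gaussian weights and biases both scaled by $\sigma$, and gradient flow on the squared loss of a fixed dataset. The width is $m=\sigma^{-2(L+1+\beta)}\to\infty$ with $\beta>0$.

In input dimension at least two, the network agrees asymptotically with its NTK interpolant on all datasets if and only if $\beta>1$ and $\beta\notin\{2,\dots,L-1\}$. For $\beta<1$ it is still an interpolating kernel method, but for a different, explicit kernel. For $L\ge3$, widening the network can destroy the agreement. The cause is a cascade: each deep layer has a small supply of neurons whose kinks meet the data, and training uses the deepest layer whose supply it does not exhaust.

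## 1 Introduction

The paper *Wide Neural Networks are Interpolating Kernel Methods* (Anonymous; below, [WNN]) compares a trained ReLU network $f^{\rm NN}$ with the interpolant $f^{\rm int}_\Phi$ of its initial tangent kernel $\Phi$. Its Theorem 2 bounds their difference by a term that vanishes with $\sigma$ plus a term that vanishes with the width $m$. Its Theorem 3 then transfers test error bounds from the kernel to the network.

The linearization behind these statements is taken at fixed $\sigma$, while their use requires $\sigma$ to be small. How far can they be extended when $\sigma\to0$ and $m\to\infty$ together?

Work on lazy training suggests an answer. The input-dependent part of the initial output has size $\sigma^{L+1}$, so the NTK description should hold whenever $\sigma^{L+1}\sqrt m\to\infty$. We show that this is false for the network of [WNN], and we find what the network learns instead.

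### 1.1 Our Contributions

Fix the data and $L\ge2$, and let $m=\sigma^{-2(L+1+\beta)}$. The suggested condition is $\beta>0$. Throughout this range the NTK interpolant converges to one function $I_\rho$, the interpolant of a distance kernel (Theorem 1). The network trained by gradient flow behaves as follows (Theorems 2 and 3).

| Exponent | Training time | Limit of the network |
|---|---|---|
| $0<\beta<1$ | $\sigma^{-(2L+2)}$ | interpolant $I_1$ of a shallow kernel |
| $k-1<\beta<k$, with $2\le k<L$ | $\sigma^{-(2L+3-k)}$ | $I_\rho$ |
| $\beta>L-1$ | $\sigma^{-(L+3)}$ | $I_\rho$ |
| $\beta=k\in\{1,\dots,L-1\}$ | $O(\sigma^{-(2L+3-k)})$ | has an explicit extra term, on two points with labels $\mp y$, $y\ge1$ |

Only the third row is the usual NTK regime, and our contribution concerns the other three. Together the rows give the exact set of $\beta>0$ for which the conclusion of [WNN] holds, in input dimension at least two (Theorem 4).

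The mechanism is as follows. In layer $l$, the normalized pre-activations of different inputs differ by about $\sigma^{l-1}$. Only a fraction $\sigma^{l-1}$ of the neurons have their kink in this window. Those of the last hidden layer nevertheless dominate the non-constant part of the NTK. Fitting the labels requires such neurons to move by about $\sigma^\beta$. If this exceeds the window, their kinks reach its edge and they stop contributing, so an earlier layer has to take over.

### 1.2 Notation

We fix $L\ge2$, distinct inputs $x_1,\dots,x_N$ in the unit ball of $\mathbb R^d$ with $N\ge2$, labels $Y=(y_i)$, and a test point $x^*$ in the ball. Let $\mathcal X=\{x_1,\dots,x_N,x^*\}$ and $\hat x=(x/\sqrt d,1)$. With $a(z)=\max(z,0)$ and $A^l=W^l/\sqrt m$, the network is
$$z^1=U\hat x,\qquad z^l=b^l+\sigma A^la(z^{l-1})\quad(2\le l\le L+1),\qquad f_\theta=\sigma z^{L+1}.\tag{1}$$
This is the network of [WNN] with the usual fan-in normalization, where $h^l=\sigma z^l$ and $U=[W^1,b^1]$. All entries of $\theta=(U,W^l,b^l)$ start as independent standard Gaussians and are trained. A subscript $0$ refers to initialization.

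**Training.** *Gates* at $x$ are diagonal matrices $\chi^l$ whose entries are $1$ where $z^l(x)>0$, are $0$ where $z^l(x)<0$, and lie in $[0,1]$ otherwise. Backpropagation sets $g^{L+1}=1$, $\tilde q^l=(A^{l+1})^Tg^{l+1}$ and $g^l=\chi^l\tilde q^l$. It returns the gradient $J$ with blocks
$$J_U=\sigma^{L+1}g^1\hat x^T,\qquad J_{b^l}=\sigma^{L+2-l}g^l,\qquad J_{W^l}=\sigma J_{b^l}\,a(z^{l-1})^T/\sqrt m.\tag{2}$$
Let $\partial f_\theta(x)$ be the convex hull of these gradients. A *gradient flow* is a locally absolutely continuous curve starting at $\theta_0$ with
$$\dot\theta=\sum_ir_iJ_i,\qquad r_i=y_i-f_\theta(x_i),\qquad J_i(t)\in\partial f_\theta(x_i)\text{ measurable}.$$
The right side is upper semicontinuous with compact convex values, so flows exist (Aubin & Cellina, 1984).

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, along any such curve, $\frac d{dt}f_\theta(x)=\langle J,\dot\theta\rangle$ for almost every $t$ and all $J\in\partial f_\theta(x)$; compare Bolte & Pauwels (2021).

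We write $f^{\rm NN}$ for the network at $t=\infty$. The NTK interpolant is $f^{\rm int}_\Phi=\Phi(\cdot,X)\Phi(X,X)^{-1}Y$, where $\Phi(x,x')=\langle\nabla f_{\theta_0}(x),\nabla f_{\theta_0}(x')\rangle$.

**Kernels.** For $\xi\sim\mathcal N(0,I_{d+1})$ define
$$K(x,x')=\mathbb E\,a(\xi\cdot\hat x)a(\xi\cdot\hat x'),\qquad \dot K(x,x')=\mathbb P(\xi\cdot\hat x>0,\ \xi\cdot\hat x'>0),$$
$$\rho(x,x')^2=\mathbb E\big(a(\xi\cdot\hat x)-a(\xi\cdot\hat x')\big)^2,$$
$$H_1=LK+(\hat x\cdot\hat x')\dot K,\qquad H_k=-\rho\quad(k\ge2).$$
For any kernel put $H^\circ(x,x')=H(x,x')-H(x,x_1)-H(x_1,x')+H(x_1,x_1)$. The matrices $(H_k^\circ(x_i,x_j))_{i,j\ge2}$ are positive definite (App. A). So exactly one function of the form
$$I_k(x)=y_1+\sum_{i\ge2}c_iH_k^\circ(x,x_i)\tag{3}$$
fits the data. This is kernel interpolation with an unpenalized constant. For $k\ge2$ we call it $I_\rho$. Finally, $T$ denotes the centered Gaussian process with covariance $K^\circ$.

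**Limits.** We fix $\beta>0$ and let $m\to\infty$ with $\sigma=m^{-1/(2(L+1+\beta))}$. Convergence is in probability. We write $P\lesssim Q$ if $P\le(\log m)^CQ$ with probability tending to one, and $P\ll Q$ if $P\lesssim\sigma^cQ$. Constants $c,C>0$ do not depend on $m$. All estimates hold simultaneously for all flows, times and choices of gates.

## 2 Related Work

The first relevant line of work derives the NTK description at fixed scale (Jacot et al., 2018; Lee et al., 2019; Allen-Zhu et al., 2019; Arora et al., 2019) and asks when it ends. Chizat et al. (2019) and Woodworth et al. (2019) identify the output scale as the controlling parameter. Geiger et al. (2020) locate the boundary where output scale times $\sqrt m$ is of order one. Conditions of this type are proved for two-layer ReLU networks by Luo et al. (2021), and for deep smooth networks without biases by Li et al. (2024). Boix-Adserà & Littwin (2023) give tight rescaling conditions for smooth models. Yang & Hu (2021) prove a dichotomy between kernel dynamics and feature learning over a fixed number of steps.

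These results do not cover (1) trained to convergence as $\sigma\to0$, where the tangent kernel degenerates. To our knowledge, the further transitions that we find inside the lazy range are new.

The second line studies the ordered phase, in which the infinite-width NTK is nearly constant (Hayou et al., 2019; Jacot et al., 2019; Xiao et al., 2020). Xiao et al. find that the kernel predictor still has a data-dependent limit at large depth. Theorem 1 is a small-$\sigma$ counterpart, which serves as our benchmark.

We borrow several tools. Counting sign changes with exponent $2/3$ and bounding sparse submatrices follow Allen-Zhu et al. (2019). Gaussian conditioning for the backward pass follows Arora et al. (2019), and the path length argument follows Oymak & Soltanolkotabi (2019). Maennel et al. (2018) and Williams et al. (2019) observed that kinks of shallow networks collect at data points.

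## 3 Linking Wide Networks and Interpolating Kernel Methods

We measure everything relative to $x_1$:
$$F_\theta(x)=f_\theta(x)-f_\theta(x_1),\qquad u^l(x)=z^l(x)-z^l(x_1),\qquad v^l(x)=a(z^l(x))-a(z^l(x_1)).$$
Then $v^l=S^lu^l$ for a diagonal *secant gate* $S^l(x)$ with entries in $[0,1]$. Where $u^l_j=0$, we take the gate at $x_1$.

Let $D^l(x)$ be the initial gates and $D^l=D^l(x_1)$. Let $\bar q^l(\theta)$ be the vector $\tilde q^l$ computed at $\theta$ with these fixed matrices $D^{l+1},\dots,D^L$ as gates. Put $q^l=\bar q^l(\theta_0)$, with the convention $D^{L+1}q^{L+1}=1$.

For $k\in\{1,\dots,L\}$ we use the scales
$$\varepsilon=\sigma^\beta,\qquad w=\sigma^{k-1},\qquad\lambda=\sigma^{2L+3-k},\qquad\delta=(\lambda m)^{-1/2}=\varepsilon\sqrt w.$$
The *frozen network* replaces the ReLU by the linear map $D^l$ in every layer $l>k$. We write $\tilde F_\theta$ for its version of $F_\theta$.

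We also define features $\psi(x)$ in parameter space. For $k\ge2$ their only nonzero block is
$$\psi_{b^k}(x)=\sigma^{L+2-k}(D^k(x)-D^k)q^k.$$
For $k=1$ the nonzero blocks are
$$\psi_U(x)=\sigma^{L+1}\big(D^1(x)q^1\hat x^T-D^1q^1\hat x_1^T\big),\qquad\psi_{W^l}(x)=\sigma^{L+3-l}D^lq^l\,v_0^{l-1}(x)^T/\sqrt m,$$
where $2\le l\le L+1$. In both cases $\psi(x_1)=0$. Let $\Pi$ be the projection onto the listed blocks.

**Lemma 1.** *For each $k$ there is a constant $\kappa>0$ with $\lambda^{-1}\langle\psi(x),\psi(x')\rangle\to\kappa H_k^\circ(x,x')$ on $\mathcal X$.*

**Lemma 2.** *Let either $k=\min(\lceil\beta\rceil,L)$ and $\theta\in\mathcal B=\{\|\theta-\theta_0\|\le\lambda^{-1/2}\log m\}$, or $k=L$ and $\theta=\theta_0$. Uniformly in $\theta$:*

*(a) Every backpropagation gradient of $\tilde F_\theta(x)$, $x\in\mathcal X$, satisfies $\|\nabla\tilde F_\theta(x)-\psi(x)\|\ll\sqrt\lambda$.*

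*(b) For all $r\in\mathbb R^N$ and $J_i\in\partial f_\theta(x_i)$, the vector $V=\sum r_iJ_i$ satisfies*
$$\Big\|\Pi V-\sum r_i\psi(x_i)\Big\|\ll\sqrt\lambda\|r\|+\|V\|.$$

The proofs are in Apps. B and C. Lemma 1 gives $\|\sum r_i\psi(x_i)\|\ge c\sqrt\lambda\|(r_2,\dots,r_N)\|$. The output bias gives $\|V\|\ge\sigma|\sum r_i|\ge\sqrt\lambda|\sum r_i|$. Combining these with Lemma 2(b), with probability tending to one,
$$\|V\|\ge c\sqrt\lambda\,\|r\|.\tag{4}$$

### 3.1 Linear case: The NTK interpolant

**Theorem 1.** *For every $\beta>0$ we have $f^{\rm int}_\Phi(x^*)\to I_\rho(x^*)$. Moreover, $\Phi(X,X)\succeq c\sigma^{L+3}I$ with probability tending to one.*

*Proof.* Take $k=L$ and $\theta=\theta_0$, so that $\tilde F=F$. The eigenvalue bound is (4).

Put $r=\Phi(X,X)^{-1}Y$ and $V=\sum r_i\nabla f_{\theta_0}(x_i)$. Then $\|r\|\le C/\lambda$ and $\|V\|^2=r\cdot Y\le C/\lambda$. By Lemmas 1 and 2, on $\mathcal X$,
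$$f^{\rm int}_\Phi(x)-y_1=\langle\nabla F_{\theta_0}(x),V\rangle=\sum_{i\ge2}\kappa\lambda r_i\,H_L^\circ(x,x_i)+o(1).$$
Evaluating at the training inputs shows that the coefficients converge to those in (3). □

### 3.2 General case: Training the network

From now on $k=\min(\lceil\beta\rceil,L)$.

**Theorem 2.** *(a) For every $\beta>0$, with probability tending to one, every gradient flow converges and satisfies*
$$\|r(t+t')\|\le e^{-c\lambda t'}\|r(t)\|,\qquad\int_t^\infty\|\dot\theta\|\le C\lambda^{-1/2}\|r(t)\|\qquad(t,t'\ge0).\tag{5}$$
*(b) If $\beta\notin\{1,\dots,L-1\}$, then $f^{\rm NN}(x^*)\to I_k(x^*)$. In this case the time scale $1/\lambda$ is sharp: if $\lambda t_m\to0$, then $F_{\theta(t_m)}\to0$ on $\mathcal X$.*

*Proof of (a).* The chain rule gives $\frac d{dt}\frac12\|r\|^2=-\|\dot\theta\|^2$. While the flow is in $\mathcal B$, (4) therefore yields
$$-\tfrac d{dt}\|r\|\ge c\sqrt\lambda\,\|\dot\theta\|\ge c^2\lambda\|r\|.$$
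The initial outputs are $\lesssim\sigma$, so $\|r(0)\|\le C$. The flow thus has length at most $C\lambda^{-1/2}$ and never leaves $\mathcal B$. This gives (5). □

For (b), linearizing the whole network is not possible. The layers above $k$ have much larger tangent features than $\psi$, and their kinks meet the data. We show that only few of their neurons ever do so.

**Lemma 3.** *For $k<l\le L$ there is a set $B^l$ of $\lesssim p_lm$ neurons, where $p_l=\sigma^{l-1}+(\sigma\delta)^{2/3}$, with the following property. For $j\notin B^l$, all $z^l_j(x)$ with $x\in\mathcal X$ have the strict sign of $z^l_{0,j}(x_1)$ at all times.*

*Proof.* Define
$$e^l_j=\int_0^\infty\Big(\sum_{x\in\mathcal X}|\dot z_j^l(x)-\dot b_j^l|+\sigma\big|\big((A^{l+1})^T\dot b^{l+1}\big)_j\big|\Big)dt.$$
In $\mathcal B$ we have $\|A^{l+1}\|\lesssim1$ and $\|\dot z^l-\dot b^l\|\lesssim\sigma\|\dot\theta\|$, by (C1) below. Minkowski's inequality and (5) give
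$$\|e^l\|\lesssim\sigma\delta\sqrt m.\tag{6}$$

Suppose the pre-activations of neuron $j$ on the training inputs share a strict sign. They then share a gate $\chi\in\{0,1\}$, and (2) gives the exact identity
$$\dot b_j^l=\chi\,\sigma\big((A^{l+1})^T\dot b^{l+1}\big)_j.$$
So *during all the time its kink is off the training data, each pre-activation of neuron $j$ moves by at most $e^l_j$ in total.*

Take $B^l=\{j:|z_{0,j}^l(x_1)|\le\max_x|u^l_{0,j}(x)|+e_j^l\}$. Outside this set, there can be no first time at which a pre-activation vanishes. The size bound follows from (6) and the estimates (B1) and (B2) of App. B. □

Replacing secant gates by $D^l$, one layer at a time from the top, gives
$$F_\theta(x)-\tilde F_\theta(x)=\sum_{l=k+1}^LR^l(x),\qquad R^l(x)=\sigma^{L+2-l}\big\langle\bar q^l,(S^l(x)-D^l)u^l(x)\big\rangle.$$
By Lemma 3, only neurons in $B^l$ contribute to $R^l$. App. D deduces the following.

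**Lemma 4.** *Along every flow, $|R^l(x)|\ll1$ on $\mathcal X$, except possibly when $\beta=k$ and $l=k+1$.*

*Proof of Theorem 2(b).* Integrating Lemma 2(a) along a segment gives
$$\tilde F_{\theta(t)}(x)-\tilde F_{\theta_0}(x)=\langle\psi(x),\theta(t)-\theta_0\rangle+o(1).$$
Put $c_i(t)=\int_0^tr_i$, so that $|c_i(t)|\le C\min(t,1/\lambda)$. Integrating Lemma 2(b) along the flow gives
$$\Big\|\Pi(\theta(t)-\theta_0)-\sum c_i(t)\psi(x_i)\Big\|\ll\lambda^{-1/2}.$$
Since $F_{\theta_0}\to0$, Lemma 1 yields, for every $\beta>0$,
$$F_{\theta(t)}(x)=\sum_{i\ge2}\kappa\lambda c_i(t)H_k^\circ(x,x_i)+\sum_{l>k}\big(R^l_t(x)-R^l_0(x)\big)+o(1).\tag{7}$$
Under the hypothesis of (b), the second sum tends to zero. If $\lambda t\to0$, so does the first. At $t=\infty$ the network interpolates, so the coefficients converge to those in (3). □

### 3.3 Critical case: The transition widths

At $\beta=k<L$, layer $k+1$ makes a contribution of order one before it is exhausted. For two training points we can compute this contribution.

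**Theorem 3.** *Let $\beta=k\in\{1,\dots,L-1\}$, $N=2$, and $Y=(-y,y)$ with $y\ge1$. Put $\gamma=2^{(3-k-L)/2}$ and*
$$G(x)=\frac\gamma{4\pi}\,\mathbb E\Big[|T(x_2)|\big(|T(x)|-|T(x)-T(x_2)|+|T(x_2)|\big)\Big].$$
*Then $f^{\rm NN}(x^*)\to I_k(x^*)+E_k(x^*)$, where*
$$E_k(x)=G(x)-G(x_2)\frac{H_k^\circ(x,x_2)}{H_k^\circ(x_2,x_2)}.$$

The proof is in App. E. It shows that almost every neuron of layer $k+1$ that initially separates the two inputs ends with its kink asymptotically at one of them. The term $E_k$ does not depend on $y$, whereas kernel interpolation is linear in the labels.

## 4 Implications for Neural Networks

### 4.1 When generalization bounds can be transferred

We first need to know that the limits above are distinct. App. A proves the following.

**Lemma 5.** *(a) If $d\ge2$ and the labels are not all equal, then $I_1\ne I_\rho$ almost everywhere.*

*(b) For $k\ge2$, we have $E_k(x)\neq0$ whenever $x\notin\{x_1,x_2\}$ and $\rho(x,x_1)\ne\rho(x,x_2)$.*

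**Theorem 4.** *Let $d,L\ge2$ and $\beta>0$. Then $f^{\rm NN}(x^*)-f^{\rm int}_\Phi(x^*)\to0$ for every dataset and test point if and only if*
$$\beta>1\quad\text{and}\quad\beta\notin\{2,\dots,L-1\}.$$
*For $\beta<1$, the difference has a nonzero limit for every dataset with non-constant labels, at almost every test point.*

*Proof.* Theorems 1 and 2 give sufficiency. With Lemma 5(a), they also give the claim for $\beta<1$. For $\beta\in\{2,\dots,L-1\}$, use Theorem 3 and Lemma 5(b).

For $\beta=1$, the limiting difference in Theorem 3 is affine in $y$. By Lemma 5(a), its slope is nonzero at almost every $x^*$. At such a point it vanishes for at most one $y$. □

At any failing exponent, give such a test point the label $I_\rho(x^*)$. The test loss of the kernel method tends to zero, while that of the network tends to a positive constant. So the transfer of test error bounds in [WNN] cannot be extended to these scalings, even though the initial function vanishes.

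### 4.2 Lazy training alone does not imply NTK dynamics

For every $\beta>0$ the network passes the usual tests for laziness:

- The displacement satisfies $\|\theta(t)-\theta_0\|/\sqrt m\to0$.
- A vanishing fraction of the gates on $\mathcal X$ differ from their initial values (App. C).
- By (2), every entry of the tangent Gram matrix stays equal to $\sigma^2(1+o(1))$, so its relative change tends to zero.

Now take a non-integer $\beta<L-1$ and $t=\sigma^{-(L+3)}\log m$. By Theorem 1, gradient flow on the linearized model has already fitted the data at this time, up to $o(1)$. By Theorem 2(b), the network is still asymptotically constant on the data. For non-constant labels it needs longer by a factor of order $\sigma^{-(L-k)}$, even in the cases where it eventually reaches the same predictor.

## 5 Discussion

Small initialization removes the random initial function, but it also concentrates the informative part of the NTK on few neurons. The width decides whether these neurons can fit the labels. For $2\le k<L$, layers $k$ and $L$ induce the same distance kernel up to a constant, which is why the final predictors can agree when the dynamics do not.

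The flows are bounded and converge uniformly by (5), and limits of Euler polygons are flows. The limiting predictors therefore also describe gradient descent run to a sufficiently long finite horizon with a sufficiently small step. We give no explicit step size.

The results keep the data and depth fixed and do not treat $\beta\le0$. They use Gaussian biases, as in the model of [WNN], whose experiments instead start the biases at zero. At the transition widths, the limit for more than two training points remains open.

## Appendix

### A The kernels and Lemma 5

**Positive definiteness.** For distinct inputs, the functions $\xi\mapsto a(\xi\cdot\hat x)$ have kinks on distinct hyperplanes, so they are linearly independent. Hence $K^\circ$ is positive definite on any finite set not containing $x_1$. So is $H_1^\circ$, because $(\hat x\cdot\hat x')\dot K$ is positive semidefinite.

The claim for $-\rho$ is classical (Micchelli, 1986). Write $\rho(x_i,x_j)=\|P_i-P_j\|$ for distinct Euclidean points $P_i$. For standard Gaussian $\xi$, this distance is a positive multiple of $\mathbb E\int(1_{\xi\cdot P_i>t}-1_{\xi\cdot P_j>t})^2dt$. So $(-\rho)^\circ$ is a positive multiple of the Gram matrix of the functions $1_{\xi\cdot P_i>t}-1_{\xi\cdot P_1>t}$, $i\ge2$. These jump at distinct places and are linearly independent.

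**Lemma 5(a).** If $\omega$ is the angle between $\hat x$ and $\hat x'$, then (Cho & Saul, 2009)
$$K=\tfrac12\hat x\cdot\hat x'+\tfrac1{2\pi}\|\hat x\|\|\hat x'\|(\sin\omega-\omega\cos\omega),\qquad\dot K=\tfrac12-\tfrac\omega{2\pi}.$$
Both interpolants are therefore continuous on $\mathbb R^d$ and analytic on the connected complement of the data. It suffices to show that they are not identical.

Write $I_\rho=c_0-\sum c_i\rho(\cdot,x_i)$ with $\sum_{i\ge1}c_i=0$. At least two of these $c_i$ are nonzero, so we can choose $i$ with $c_i\ne0$ and $x_i\neq0$. Let $P$ be the projection onto $\hat x_i^\perp$.

Consider the one-sided derivative at $x_i$ in direction $u$, and take its even part in $u$. For $I_\rho$ this is a nonzero multiple of $\|u\|$. For $I_1$ it is a multiple of $\|P(u,0)\|$. The ratio $\|P(u,0)\|/\|u\|$ equals $1$ for $u\perp x_i$ and is smaller for $u=x_i$. So the interpolants differ.

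**Lemma 5(b).** The variables $T(x_1)=0$, $T(x_2)$ and $T(x)$ form a nondegenerate triangle in $L^2$. Let $\omega_i$ be its angle at $T(x_i)$, and put $\rho_i=\rho(x,x_i)$. Standard Gaussians $Z,Z'$ with correlation $\cos\omega$ satisfy
$$\mathbb E|ZZ'|=h(\omega)=\tfrac2\pi\big(\sin\omega+(\tfrac\pi2-\omega)\cos\omega\big).$$
Substitution gives
$$E_k(x)=\frac{\gamma\rho(x_1,x_2)}{4\pi}\big[\rho_2(1-h(\omega_2))-\rho_1(1-h(\omega_1))\big].$$
Since $\rho_1\sin\omega_1=\rho_2\sin\omega_2>0$, it suffices to show that $(1-h(\omega))/\sin\omega$ is a strictly increasing function of $\sin\omega$.

This function is symmetric about $\pi/2$. With $t=\pi/2-\omega\in(0,\pi/2)$, its derivative in $\omega$ has the sign of $\frac2\pi(t+\sin t\cos t)-\sin t$. The last expression vanishes at both endpoints. Its derivative $\cos t\,(\frac4\pi\cos t-1)$ is first positive and then negative, so it is positive in between. □

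### B The initialization and Lemma 1

Everything in this appendix is evaluated at $\theta_0$ and on $\mathcal X$.

**(B1)** *We have $\|A^l\|\le3$ with probability tending to one, $\|z^l\|_\infty\lesssim1$, and $\|u^l\|_\infty\lesssim\sigma^{l-1}$.*

The first is the standard Gaussian matrix bound. Given the earlier layers, $z_j^l$ and $u_j^l$ are centered Gaussians with variances $1+\sigma^2\|a(z^{l-1})\|^2/m$ and $\sigma^2\|v^{l-1}\|^2/m$. Induction and $|v_j^l|\le|u_j^l|$ give the rest.

**(B2)** *For deterministic $\tau>0$, there are $\lesssim\tau m$ indices with $|z_j^l(x)|\le\tau$. For deterministic $\eta>0$, uniformly over vectors with $\|e\|\lesssim\eta\sqrt m$, there are $\lesssim\eta^{2/3}m$ indices with $|z^l_j(x)|\le|e_j|$.*

The density of $z_j^l(x)$ is bounded by one, so the first claim is Markov's inequality. The second count is $\lesssim\tau m+\|e\|^2/\tau^2$, and we take $\tau=\eta^{2/3}$.

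**(B3)** *Let $\mathcal F$ be generated by $U$, the biases and the hidden pre-activations on $\mathcal X$. For each $l\le L$ there are a standard Gaussian vector $\xi^l$, independent of $\mathcal F$, and a scalar $\nu_l\to2^{(l-L)/2}$ with*
$$\|q^l-\nu_l\xi^l/\sqrt m\|\lesssim m^{-1/2}.$$
*In particular, $\|q^l\|_\infty\lesssim m^{-1/2}$.*

For $l=L$ this is exact with $\nu_L=1$. For $l<L$, let the columns of $Q$ be an orthonormal basis of the span of the at most $N+1$ vectors $a(z^l(x))$. Gaussian conditioning, one layer at a time, gives
$$W^{l+1}=W^{l+1}QQ^T+\tilde W^{l+1}(I-QQ^T).$$
Here $W^{l+1}Q$ is $\mathcal F$-measurable, and the matrices $\tilde W$ are standard Gaussian and independent of each other and of $\mathcal F$ and $W^{L+1}$.

Put $g=D^{l+1}q^{l+1}$, $\nu_l=\|g\|$ and $\xi^l=(\tilde W^{l+1})^Tg/\|g\|$, using any fixed unit vector if $g=0$. Then
$$q^l-\nu_l\xi^l/\sqrt m=Q(D^{l+1}A^{l+1}Q)^Tq^{l+1}-\nu_lQQ^T\xi^l/\sqrt m.$$
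The columns of $D^{l+1}A^{l+1}Q$ and of $Q$ are $\mathcal F$-measurable and have bounded norm. By the induction hypothesis, both terms are $\lesssim m^{-1/2}$. Asymptotically half of the gates are open, so $\nu_l^2=\nu_{l+1}^2/2+o(1)$.

**(B4)** *We have $\langle v^l(x),v^l(x')\rangle/(m\sigma^{2l-2})\to2^{1-l}K^\circ(x,x')$.*

For $l=1$ this is the law of large numbers. For $l\ge2$ we have $\|z^l-b^l\|_\infty\lesssim\sigma$, so $v_j^l=1_{b_j^l>0}\,u_j^l$ for all but $\lesssim\sigma m$ indices. These indices are negligible by (B1). Since $b^l$ is independent of $u^l$, the conditional law of large numbers gives a factor $\sigma^2/2$ per layer.

**(B5)** *Let $2\le l\le L$. Let $h(\xi,\tau,u)$ be polynomially bounded, continuous off finitely many hyperplanes, and zero for $|\tau|>\|u\|_\infty$, where $u$ is indexed by $\mathcal X\setminus\{x_1\}$. Then, with $\xi$ standard normal and independent of $T$,*
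$$\frac1{m\sigma^{l-1}}\sum_jh\Big(\xi_j^l,\frac{z_j^l(x_1)}{\sigma^{l-1}},\frac{u_j^l}{\sigma^{l-1}}\Big)\to\frac1{\sqrt{2\pi}}\,\mathbb E\int h(\xi,\tau,2^{1-l/2}T)\,d\tau.$$

Given the earlier layers, the summands are independent and identically distributed. By (B4), $u_j^l/\sigma^{l-1}$ is Gaussian with covariance tending to $2^{2-l}K^\circ$. Given also $W^l$, the variable $z_j^l(x_1)$ is standard normal plus a shift that tends to zero. Its density at $\sigma^{l-1}\tau$ is at most $(2\pi)^{-1/2}$ and tends to that value. Dominated convergence gives the limit of the conditional mean. The conditional variance is $O(1/(m\sigma^{l-1}))\to0$.

*Proof of Lemma 1.* For $k\ge2$, apply (B3) and (B5). Take $h$ to be $\xi^2$ times the indicator that $\tau+u(x)$ and $\tau+u(x')$ have different signs. This gives
$$\lambda^{-1}\|\psi(x)-\psi(x')\|^2\to2^{k-L}\,2^{1-k/2}\rho(x,x')/\pi.$$
Polarization, with $\psi(x_1)=0$, proves the claim.

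For $k=1$, (B3) gives $\|D^lq^l\|^2\to2^{l-L-1}$. By (B4), each of the $L$ blocks $W^l$ contributes $2^{1-L}K^\circ$. By (B3) and the law of large numbers, the block $U$ contributes $2^{1-L}((\hat x\cdot\hat x')\dot K)^\circ$. The total is $2^{1-L}H_1^\circ$. □

### C Lemma 2

We treat the first case. There $\beta>k-1$, so $\varepsilon\ll w$ and $\delta^{2/3}\ll w$. The second case follows by setting $\delta=0$ throughout.

**Forward pass.** In $\mathcal B$ we have $\|A^l-A_0^l\|\lesssim\delta$, $\|A^l\|\lesssim1$ and $\|z^l\|\lesssim\sqrt m$. Differentiating (1) along a curve in $\mathcal B$ gives, inductively,
$$\|\dot z^l\|\lesssim\|\dot\theta\|,\qquad\text{and for }l\ge2,\qquad\|\dot z^l-\dot b^l\|\lesssim\sigma\|\dot\theta\|.\tag{C1}$$
Thus $\|z^l-z_0^l\|\lesssim\delta\sqrt m$. By (B2), the gates at $x$ differ from $D^l(x)$ in $\lesssim\delta^{2/3}m$ entries. By (B1) and (B2), all gates and secant gates differ from $D^l$ in $\lesssim(\sigma^{l-1}+\delta^{2/3})m$ entries.

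Writing $\Delta$ for the change from initialization, we have
$$\Delta u^l=\sigma(\Delta A^l\,v_0^{l-1}+A^l\Delta v^{l-1}),\qquad\Delta v^l=S^l\Delta u^l+(S^l-S_0^l)u_0^l.\tag{C2}$$
Starting from $\|\Delta v^1\|\lesssim\delta\sqrt m$ and using (B1), we get
$$\|v^l-v_0^l\|\ll\sigma^{l-1}\sqrt m.\tag{C3}$$

**Backward pass.** Suppose the gates above layer $l$ differ from the matrices $D$ in $\lesssim pm$ entries each. With all factors on the right taken in layer $l+1$,
$$\tilde q^l-q^l=(\Delta A)^T\chi\tilde q+A_0^T\chi(\tilde q-q)+A_0^T(\chi-D)q.$$
Downward induction and (B3) give
$$\|\tilde q^l-q^l\|\lesssim\sqrt p+\delta,\qquad\text{in particular}\qquad\|\bar q^l-q^l\|\lesssim\delta.\tag{C4}$$
Consequently,
$$\|g^l(x)-D^l(x)q^l\|\lesssim\sigma^{l/2}+\delta^{1/3},\qquad\|g^l(x)-D^lq^l\|\lesssim\sigma^{(l-1)/2}+\delta^{1/3}.\tag{C5}$$
These bounds pass to convex combinations. Both (C3) and (C5) also hold for the frozen network, whose gates obey the same counts relative to $D^l$; the first bound in (C5) is then used only for $l\le k$.

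**Part (a).** Work in the frozen network, and note that $\sqrt\lambda=\sigma^{L+2-k}\sqrt w$. The $b^l$ block of $\nabla\tilde F$ is $\Gamma^l=\sigma^{L+2-l}(g^l(x)-g^l(x_1))$.

- For $l>k$ it vanishes.
- For $l=k\ge2$, (C5) gives $\|\Gamma^k-\psi_{b^k}\|\ll\sqrt\lambda$.
- For $2\le l<k$, (C5) gives $\|\Gamma^l\|\lesssim\sigma^{(2L+3-l)/2}\ll\sqrt\lambda$.

The $W^l$ block is
$$\sigma\Gamma^la(z^{l-1}(x_1))^T/\sqrt m+\sigma^{L+3-l}g^l(x)v^{l-1}(x)^T/\sqrt m.$$
Its first term is $\lesssim\sigma\sqrt\lambda$. Its second term and the $U$ block are $\lesssim\sigma^{L+1}$, which is $\ll\sqrt\lambda$ when $k\ge2$. When $k=1$, (C3) and (C5) show that they equal the blocks of $\psi$ up to an error $\ll\sigma^{L+1}=\sqrt\lambda$.

**Part (b).** Recall that $|\sum r_i|\le\|V\|/\sigma$. For $k\ge2$, (C5) gives, up to an error $\ll\sqrt\lambda\|r\|$,
$$V_{b^k}=\sum r_i\psi_{b^k}(x_i)+\sigma^{L+2-k}\Big(\sum r_i\Big)D^kq^k.$$
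The last term is $\lesssim\sigma\|V\|$.

For $k=1$, the same argument handles $V_U$. The other blocks are
$$V_{W^l}=\sigma V_{b^l}a(z^{l-1}(x_1))^T/\sqrt m+\sigma^{L+3-l}\sum r_ig^l(x_i)v^{l-1}(x_i)^T/\sqrt m.$$
The first term is $\lesssim\sigma\|V\|$. By (C3) and (C5), the second is $\sum r_i\psi_{W^l}(x_i)$ up to an error $\ll\sqrt\lambda\|r\|$. □

### D Lemma 4

Here $k<L$, so $\sigma^k\le\varepsilon\ll w$ and
$$(\sigma\delta)^{2/3}=\varepsilon^{2/3}\sigma^{(k+1)/3}\le\sigma^{1/3}\varepsilon.$$
Thus $p_l\le2\varepsilon$ for all $l>k$, and $p_l\ll\varepsilon$ outside the excepted case.

Start (C2) from $\|\Delta v^k\|\lesssim\delta\sqrt m$. Since $S^l-S_0^l$ is supported on $B^l$, induction gives
$$\|\Delta u^l\|+\|\Delta v^l\|\lesssim\sigma^{l-k}\sqrt m\,(\delta+w\sqrt\varepsilon)\qquad(l>k).$$
By (B1), the restriction of $u^l$ to $B^l$ obeys the same bound. By (B3) and (C4), the restriction of $\bar q^l$ to $B^l$ has norm $\lesssim\sqrt{p_l}+\delta$. Finally, $\sigma^{L+2-k}\sqrt m=1/(\varepsilon w)$. Cauchy–Schwarz gives
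$$|R^l|\lesssim\frac{(\sqrt{p_l}+\delta)(\delta+w\sqrt\varepsilon)}{\varepsilon w}=\sqrt{\frac{p_l}w}+\sqrt{\frac{p_l}\varepsilon}+\varepsilon+\sqrt{\varepsilon w}\ll1.\qquad\square$$

### E Theorem 3

Put $n=k+1$ and $\alpha=\sigma^{L+2-n}$. Since $\varepsilon=\sigma^k$,
$$\alpha\sqrt m=\varepsilon^{-2},\qquad\frac\alpha{\lambda\sqrt m}=\frac\varepsilon\sigma,\qquad\sigma\delta=\sigma^{1/2}\varepsilon^{3/2},\qquad\delta\le\varepsilon\le\sigma.\tag{E1}$$
We omit the layer index $n$. Write $\zeta_j=z_j(x_1)$ and $\varphi(\zeta,u)=a(\zeta+u)-a(\zeta)$, which is 1-Lipschitz in each argument. Let $M\subset B$ be the neurons whose initial signs at $x_1$ and $x_2$ differ. We have $|B|\lesssim\varepsilon m$.

**Step 1: Only $M$ matters.** By definition,
$$R^n(x)=\alpha\sum_{j\in B}\bar q_j\big[\varphi(\zeta_j,u_j(x))-D_ju_j(x)\big].$$
By (C1), $\|\Delta u\|\lesssim\sigma\delta\sqrt m$. So replacing $\bar q$ by $q$ and $u$ by $u_0$ costs $\lesssim\varepsilon^{-2}(\delta\varepsilon^{3/2}+\sqrt\varepsilon\,\sigma\delta)\ll1$. After this replacement, each neuron contributes $\lesssim1/(\varepsilon m)$. We may therefore discard any $\ll\varepsilon m$ neurons.

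By (B2) and (6), only $\lesssim\sigma^{1/3}\varepsilon m$ neurons have $\min_i|z_{0,j}(x_i)|\le e_j$. Every other neuron of $B\setminus M$ stays off the training data, so $|\Delta\zeta_j|\le e_j$. Together these neurons change $R^n$ by $\lesssim\alpha\sqrt\varepsilon\|e\|\lesssim\sigma^{1/2}$. Hence
$$R_\infty^n(x)-R_0^n(x)=\alpha\sum_{j\in M}q_j\big[\varphi(\zeta_j(\infty),u_{0,j}(x))-\varphi(\zeta_j(0),u_{0,j}(x))\big]+o(1).\tag{E2}$$

**Step 2: The residual pushes in one direction for a long time.** Write $r_1=\mu-s$ and $r_2=\mu+s$. Then $s(0)\to y$, $|\mu(0)|\lesssim\sigma$, and
$$2\dot\mu=-\mu\|J_1+J_2\|^2-s(\|J_2\|^2-\|J_1\|^2).$$
By (2), $\|J_1+J_2\|^2\ge4\sigma^2$ and $|\|J_i\|^2-\sigma^2|\lesssim\sigma^4$. Therefore $|\mu|\lesssim\sigma$ at all times. Since $\dot b^{L+1}=2\sigma\mu$, we also have $\int|\mu|\lesssim\lambda^{-1/2}/\sigma\ll1/\lambda$.

Let $t_1\le\infty$ be the first zero of $s$. Then $\|r(t_1)\|\lesssim\sigma$, and (5) gives
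$$\int_{t_1}^\infty\|r\|\lesssim\sigma/\lambda,\qquad\int_{t_1}^\infty\|\dot\theta\|\lesssim\sigma\delta\sqrt m.$$

At $x=x_2$, the sum in (E2) is bounded in absolute value by $\alpha\sum_M|q_j||u_{0,j}(x_2)|$. By (B3) and (B5), this tends to $\gamma\rho(x_1,x_2)^2/\pi\le4/\pi$. But $F(x_2)=2y\ge2$ at convergence. So (7) forces $\lambda\int_0^\infty r_2\ge c$, and consequently
$$\int_0^{t_1}s\ge c'/\lambda.\tag{E3}$$

**Step 3: The backward signal is stable on $B$.** Let $\tilde q(x_i)$ be the layer-$n$ backward vector belonging to $J_i$, averaged over gates as $J_i$ is. Put $\eta_j^2=\sum_i(\tilde q_j(x_i)-\bar q_j)^2$. We claim that
$$\sum_{j\in B}\eta_j^2\lesssim\sigma^{1/3}\varepsilon^2\le\sigma^{4/3}\varepsilon.\tag{E4}$$
For any choice of gates, telescoping gives
$$\tilde q-\bar q=\sum_{l=n+1}^LP_l^T(\chi^l-D^l)\tilde q^l,\qquad P_l=A^lD^{l-1}\cdots D^{n+1}A^{n+1}.$$
For $l>n$ we have $p_l\lesssim\sigma^{1/3}\varepsilon$. By Lemma 3, (B3) and (C4), the vector $(\chi^l-D^l)\tilde q^l$ is supported on $B^l$ and has squared norm $\lesssim\sigma^{1/3}\varepsilon$.

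At initialization, condition on the layers below $l$, with their operator norms at most $3$. For fixed unit vectors $v,v'$, the number $v^TP_lv'$ is then centered Gaussian with variance at most $C/m$. Take a union bound over $1/4$-nets of $\ell$-sparse unit vectors, which involves at most $(9m)^{2\ell}$ pairs. It shows that all $\ell\times\ell$ submatrices of $P_l$ have norm $\lesssim\sqrt{\ell/m}$.

Training changes $P_l$ by $\lesssim\delta\le\sqrt\varepsilon$. Its submatrix on $B^l\times B$ therefore has norm $\lesssim\sqrt\varepsilon$. This proves (E4), which passes to averages by convexity.

**Step 4: Almost every neuron of $M$ reaches the edge of its window.** The window of neuron $j$ is the interval between $0$ and $-u_{0,j}(x_2)$, and it contains $\zeta_j(0)$. Define its *target* to be the endpoint $0$ if $\xi_j>0$, and the other endpoint if $\xi_j<0$. Put $\vartheta=\nu_n\sigma^{1/6}/\sqrt m$ and
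$$\omega_j=e_j+\alpha\int_0^{t_1}\Big(\frac{s\eta_j^2}\vartheta+|\mu|\sum_i|\tilde q_j(x_i)|\Big)dt+\int_{t_1}^\infty|\dot\zeta_j|\,dt.$$
By (E1) and (E4), the terms containing $\eta$ sum over $B$ to $\lesssim\sigma^{1/6}\varepsilon^2m$. By (6), (C1) and Step 2, the remaining terms form a vector of norm $\lesssim\sigma\delta\sqrt m$. They therefore sum over $B$ to $\lesssim\sigma^{1/2}\varepsilon^2m$.

Call $j\in M$ *good* if:

1. $\omega_j\le\sigma^{1/12}\varepsilon$;
2. $\zeta_j(0)$ is farther than $3\sigma^{1/12}\varepsilon$ from both endpoints;
3. $|\xi_j|\ge\sigma^{1/6}$;
4. $\sup_t|\bar q_j(t)-\nu_n\xi_j/\sqrt m|\le\vartheta/4$.

Each condition excludes $\ll\varepsilon m$ neurons. For the first, use the sums just computed. For the second, use (B2). For the third, use the independence of $\xi$ and $M$. For the fourth, the path of $\bar q$ has length $\lesssim\delta$. With (B3), the vector of suprema thus has norm $\lesssim\delta+m^{-1/2}$, which excludes $\lesssim\sigma^{-1/3}(\varepsilon^2m+1)$ neurons.

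Fix a good $j$. Its *inner window* consists of the points of the window farther than $e_j$ from both endpoints. Since $|\Delta u_j(x_2)|\le e_j$, exactly one training input is active there. This input $x_i$ is $x_2$ if $u_{0,j}(x_2)>0$ and $x_1$ otherwise, and $\dot b_j=\alpha r_i\tilde q_j(x_i)$. Conditions 3 and 4 give
$$\operatorname{sign}(\xi_j)\,\tilde q_j(x_i)\ge\tfrac34\vartheta-|\eta_j|\ge\tfrac12\vartheta-\eta_j^2/\vartheta.$$
So on any time interval before $t_1$ spent in the inner window, $\zeta_j$ advances toward its target by at least $\frac12\alpha\vartheta\int s-\omega_j$.

By conditions 1 and 2, it cannot leave the inner window at the wrong end. By (E1) and (E3), the total available advance is at least $c\sigma^{-5/6}\varepsilon$, while the window has length $\lesssim\varepsilon$. It therefore comes within $e_j$ of the target before $t_1$.

Afterwards it can retreat by at most $\omega_j$ before $t_1$, and by at most $\omega_j$ after $t_1$. It can overshoot by at most $2e_j$, because more than $e_j$ beyond the target its kink is off the training data. Hence $\zeta_j(\infty)$ lies within $3\sigma^{1/12}\varepsilon$ of the target.

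**Step 5: The limit.** In (E2) we may now replace $\zeta_j(\infty)$ by the target and $q_j$ by $\nu_n\xi_j/\sqrt m$, at a cost of $o(1)$. Apply (B5). The term containing $\zeta_j(0)$ has mean zero, since $\mathbb E\xi=0$.

Write $T_2=T(x_2)$. Using $\mathbb E\,a(\xi)=(2\pi)^{-1/2}$ and $\nu_n2^{2-n}\to\gamma$, we obtain
$$R_\infty^n(x)-R_0^n(x)\to\frac\gamma{2\pi}\,\mathbb E\Big[|T_2|\big(\varphi(0,T(x))-\varphi(-T_2,T(x))\big)\Big]=G(x).$$
The last equality uses $a(z)=(z+|z|)/2$. Insert this into (7), and use Lemma 4 for the layers $l>n$. The condition $F(x_2)=2y$ determines the one remaining coefficient, which gives the stated limit. □
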